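\documentclass{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Capa}{Cap}

\begin{document}

\title{Optimal Local Assignment in Resource Pools under Balanced Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Assigning each job to nearby servers limits communication but increases response times.
We determine, up to constant factors, the best possible trade-off for unit-rate servers placed on a line or a ring and shared according to balanced fairness.
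Let $1-\eps\ge 1/2$ be the load, and suppose that the servers of a job span at most $d\ge2$ positions on average.
We prove that the mean response time is $\Omega(\log^2(1/\eps)/d)$ for every number of servers, every assignment graph and all arrival rates.
We construct pools, with size and arrival rates tuned to the load, that attain this order.
In contrast, the ranges of fixed length $d$ studied by Bonald, Comte and Mathieu always give $\Omega(\eps^{-1/3}/d)$.
We also find the optimal order when the constraint bears on any other positive moment of the span: bounded spans are order-optimal exactly when this moment has order at least $3/2$.
\\[.2cm]
\textit{Keywords:} Balanced fairness, redundancy, locality, heavy traffic, lower bounds.
\end{abstract}

\section{Introduction}

A job that runs on several servers links their queues, and such links let a large pool absorb local bursts of traffic.
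They have a price, which grows with the distance between the servers that have to cooperate.
The operator of a pool thus has a limited amount of distance to spend and must decide how to divide it among jobs.

Bonald, Comte and Mathieu \cite{BCM17} made this question accessible to exact analysis for balanced fairness \cite{BP03}, whose stationary distribution is also that of first-come, first-served scheduling with independent exponential redundant requests \cite{G16,BC17}.
They obtained a recursion for the mean response time under any assignment graph.
They applied it to a \emph{local} scheme, in which the servers form a line or a ring and each job receives a random range of $d$ consecutive servers.
Their numerical study shows a loss with respect to the \emph{global} scheme, in which the $d$ servers are drawn from the whole pool.
For the latter, at load $1-\eps$ and for fixed $d\ge2$, the mean response time in the limit of many servers is equivalent to $\log(1/\eps)/(d-1)$ as $\eps\to0$ \cite{G17-1,BCM17}.

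Later comparisons of assignment graphs address other regimes.
Cardinaels, Borst and van Leeuwaarden showed that, for a fixed number of servers, a broad class of graphs share the same heavy-traffic limit \cite{CBL20}.
They also compared weighted and uniform sampling of pairs, with four servers and in light traffic \cite{CBL21}.
Tsitsiklis and Xu \cite{TX17} obtained small delays from expander graphs, with a scheduler designed for the purpose and no constraint on distance.
To our knowledge, the best performance compatible with a constraint on distance has not been determined.

In this paper, we determine it up to constant factors for unit-rate servers on a line or a ring.
Let $D$ be the number of positions spanned by the servers of a typical job, and impose $(\E D^\alpha)^{1/\alpha}\le d$.
Table~\ref{tab:results} gives the least mean response time under balanced fairness when the number of servers, the assignment graph and the distribution of traffic among classes can all be chosen.

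\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Moment & Optimal mean response time & Attained by\\
\midrule
$0<\alpha<1$ & $\Theta(1/d)$ & nested ranges\\
$\alpha=1$ & $\Theta(\log^2(1/\eps)/d)$ & nested ranges\\
$1<\alpha<3/2$ & $\Theta(\eps^{-(1-1/\alpha)}/d)$ & nested ranges\\
$\alpha\ge3/2$ & $\Theta(\eps^{-1/3}/d)$ & ranges of a single length\\
\bottomrule
\end{tabular}
\caption{\label{tab:results}Results for $d\ge2$ and load $1-\eps\ge1/2$. Constants depend on $\alpha$ only.}
\end{table}

The case $\alpha=1$ shows how far the local scheme of \cite{BCM17} can be improved.
That scheme has mean response time $\Omega(\eps^{-1/3}/d)$, whatever the number of servers.
With consecutive servers and no more servers per job on average, one can achieve $O(\log^2(1/\eps)/d)$.
No assignment of mean span $d$ has a better order, so that locality costs a factor $\Theta(\log(1/\eps))$ over the global scheme.
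We also exhibit a line pool that is not nested and whose normalizing constant has a closed form.
For fixed $d$, it reaches the order $\log^2(1/\eps)$ with leading constant at most $6/(\pi^2(d-1))$.

The main contribution is the lower bound.
We read the recursion of \cite{BCM17} as the partition function of a random interface above a wall, and we prove that this interface must fluctuate at many scales.
Forcing fluctuations by a slowly varying deformation is the idea behind the Mermin--Wagner theorem \cite{MW66} and its version for interfaces \cite{BLL75}.
Quantitative results for chains with translation-invariant long-range pair interactions can be found in \cite{CDL24}, and the exponent $1/3$ is known for random walks above a wall that are penalized by their area \cite{HV04}.
In our setting, interactions involve any number of sites, have no symmetry and are bounded only on average.
Moreover, the energy is piecewise linear, so that its curvature is concentrated on ties between heights.
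We handle this with two inequalities that bound the frequency of ties and the cost of a deformation in terms of each other.

Section~\ref{sec:model} describes the model and states the main theorem.
Section~\ref{sec:heights} introduces the interface.
The lower bounds are proved in Section~\ref{sec:lower} and the matching pools are built in Section~\ref{sec:upper}.
Section~\ref{sec:conclusion} lists the questions left open.

\section{Resource pool}\label{sec:model}

\subsection{Model}

There are $K$ servers of unit capacity, indexed by the ring $\cK=\mathbb{Z}/K\mathbb{Z}$, with ring distance $|k-l|$.
Each class $i$ of a finite set $\cI$ has a Poisson arrival process of rate $\lambda_i$, jobs of unit mean size, and a nonempty set $\cK_i\subset\cK$ of assigned servers.
We write
$$
\Lambda=\sum_{i\in\cI}\lambda_i,\qquad \rho=\frac{\Lambda}{K},\qquad \eps=1-\rho .
$$
The \emph{slack} of a set $A\subset\cK$ is
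$$
f(A)=|A|-\sum_{i:\cK_i\subset A}\lambda_i .
$$
In particular, $f(\cK)=\eps K$.
All pools are assumed stable, which means that $f(A)>0$ for every $A\ne\emptyset$.

The \emph{span} $d_i$ of class $i$ is the number of servers in a shortest arc containing $\cK_i$.
The span of a typical job is the random variable $D$ obtained by choosing class $i$ with probability $\lambda_i/\Lambda$.
A \emph{line pool} is a pool in which each $\cK_i$ is an interval of $\{1,\ldots,K\}$, in which case $d_i=|\cK_i|$.
Our lower bounds allow arbitrary sets $\cK_i$.
They apply to servers on a line as well, because closing a line into a ring cannot increase a span.
All our constructions are line pools.

\subsection{Balanced fairness}

Under balanced fairness, the vector $x$ of the numbers of jobs of each class has stationary distribution $\pi(x)=\psi\,\Phi(x)\prod_i\lambda_i^{x_i}$.
Here $\psi$ is the probability of an empty pool, $\Phi(0)=1$ and, with $e_i$ the $i$-th unit vector,
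$$
\Big|\bigcup_{i:x_i>0}\cK_i\Big|\,\Phi(x)=\sum_{i:x_i>0}\Phi(x-e_i),\qquad x\neq0 .
$$
Let $L_i$ be the mean number of class-$i$ jobs and $L=\sum_iL_i$.
The mean response time is $T=L/\Lambda$.

We use the following facts from \cite[Sections 2.5 and 3]{BCM17}.
Let $Z(A)$ be the inverse of the probability that the pool reduced to the servers of $A$, and to the classes with $\cK_i\subset A$, is empty.
Then $Z(\emptyset)=1$, $Z(\cK)=1/\psi$, and
\begin{equation}\label{eq:rec}
f(A)Z(A)=\sum_{k\in A}Z(A\setminus\{k\}),\qquad
L_i=\lambda_i\frac{\partial\log Z(\cK)}{\partial\lambda_i}.
\end{equation}
The servers of $A$ are all idle with probability $\psi_A=\psi Z(\cK\setminus A)$.
We write $\psi_k$ and $\psi_{kl}$ when $A=\{k\}$ and $A=\{k,l\}$.
Finally, if $L_{|-k}$ denotes the mean number of jobs in the pool reduced to $\cK\setminus\{k\}$, then
\begin{equation}\label{eq:recL}
\sum_k\psi_k=f(\cK),\qquad f(\cK)L=\Lambda+\sum_k\psi_kL_{|-k}.
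\end{equation}

\subsection{Optimal performance}

For $\alpha>0$, let $T^*_\alpha(\rho,d)$ be the infimum of $T$ over all pools, of any size, that have load $\rho$ and satisfy $\E D^\alpha\le d^\alpha$.
Let
$$
F_\alpha(\eps)=
\begin{cases}
1&\text{if }\alpha<1,\\
\log^2(1/\eps)&\text{if }\alpha=1,\\
\eps^{-(1-1/\alpha)}&\text{if }1<\alpha\le3/2,\\
\eps^{-1/3}&\text{if }\alpha\ge3/2.
\end{cases}
$$

\begin{theo}\label{theo:main}
For each $\alpha>0$, there are constants $c_\alpha,C_\alpha>0$ such that, for all $d\ge2$ and $\rho=1-\eps\in[1/2,1)$,
$$
c_\alpha\frac{F_\alpha(\eps)}d\le T^*_\alpha(\rho,d)\le C_\alpha\frac{F_\alpha(\eps)}d .
$$
The upper bound is attained by line pools.
\end{theo}

The lower bound is proved in \S\ref{subsec:moments} and the upper bound in \S\ref{subsec:reduction}--\ref{subsec:pairs}.
We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$, and $a\lesssim_\alpha b$ when $C$ may depend on $\alpha$.

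\section{Server heights}\label{sec:heights}

The results of this section hold for any assignment graph and do not use the ring.

\subsection{Integral representation}

For $y\in\R_+^{\cK}$ and $A\neq\emptyset$, let $y_A=\min_{k\in A}y_k$.
Define the energy
$$
H(y)=\sum_ky_k-\sum_i\lambda_iy_{\cK_i}=\int_0^\infty f(\{k:y_k>t\})\,dt,
$$
which is the Lov\'asz extension of the slack \cite{L83}.
For an ordering $\sigma=(\sigma_1,\ldots,\sigma_K)$ of the servers, let $R_j=\{\sigma_j,\ldots,\sigma_K\}$.
On the cone $y_{\sigma_1}<\cdots<y_{\sigma_K}$, we have
\begin{equation}\label{eq:cone}
H(y)=\sum_{j=1}^Kf(R_j)(y_{\sigma_j}-y_{\sigma_{j-1}}),
\end{equation}
where a coordinate indexed by $\sigma_0$ is read as $0$.

\begin{prop}\label{prop:heights}
The function $p=\psi e^{-H}$ is a probability density on $\R_+^\cK$.
If $Y$ has density $p$, then:
\begin{enumerate}
\item[(i)] the servers are ordered as $\sigma$ by increasing $Y_k$ with probability $\psi\prod_j1/f(R_j)$;
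\item[(ii)] $L_i=\lambda_i\E Y_{\cK_i}$ for each class $i$, and $T\ge1/(\eps K)$;
\item[(iii)] $\psi_{kl}\ge\psi_k\psi_l$ for all $k\ne l$.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{eq:cone}, the integral of $e^{-H}$ over the cone of $\sigma$ is $\prod_j1/f(R_j)$.
Expanding \eqref{eq:rec} shows that these products sum to $Z(\cK)$.
Hence $p$ is a density and (i) holds.

Differentiating $Z(\cK)=\int e^{-H}$ with respect to $\lambda_i$ gives the expression of $L_i$.
By \eqref{eq:cone} again, $Y_\cK$ is exponential with rate $f(\cK)=\eps K$.
Since $Y_{\cK_i}\ge Y_\cK$, this gives (ii).

If we delete the classes that meet $A$, the integral becomes $Z(\cK\setminus A)$.
Thus $\psi_A=\E\,\xi_A(Y)$, where
$$
\xi_A(y)=\exp\Big(-\sum_{i:\cK_i\cap A\ne\emptyset}\lambda_iy_{\cK_i}\Big).
$$
The functions $\xi_A$ are nonincreasing, and $\xi_{\{k,l\}}\ge\xi_{\{k\}}\xi_{\{l\}}$.
A minimum of coordinates is supermodular, so that $p(y\vee y')p(y\wedge y')\ge p(y)p(y')$.
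Under any density with this property, bounded nonincreasing functions are nonnegatively correlated, by the continuous FKG inequality \cite{KR80}.
This gives (iii).
\end{proof}

We call $Y_k$ the \emph{height} of server $k$.
From now on, $\sigma$ is the random ordering of the servers by height, and $a(A)$ is the lowest server of $A$.

\subsection{Deformations and ties}

The derivative of $H$ at $Y$ in a direction $u\in\R^\cK$ has two expressions:
\begin{equation}\label{eq:score}
S_u=\sum_ku_k-\sum_i\lambda_iu_{a(\cK_i)}=\sum_{j=1}^Kf(R_j)(u_{\sigma_j}-u_{\sigma_{j-1}}).
\end{equation}
For distinct $k,l\in A$, let
$$
\tau^A_{kl}=\sum_{j=2}^K\E\big[f(R_j);\ \sigma_{j-1}=k=a(A),\ \sigma_j=l\big],
$$
and let $\tau^A_{kl}=0$ for all other pairs.
This quantity measures how often $k$ and $l$ nearly tie for the lowest height in $A$.

Exchanging $\sigma_{j-1}$ and $\sigma_j$ changes $R_j$ and no other set of the chain.
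By Proposition~\ref{prop:heights}(i), this exchange preserves the product of $f(R_j)$ and the probability of $\sigma$.
In particular, $\tau^A_{kl}=\tau^A_{lk}$.
We define
$$
c_{kl}=\sum_i\lambda_i\tau^{\cK_i}_{kl},\qquad
\cE(u)=\sum_{\{k,l\}}c_{kl}(u_k-u_l)^2,\qquad
\Psi(u)=\sum_k\psi_ku_k,
$$
where sums over $\{k,l\}$ run over unordered pairs of distinct servers.

\begin{prop}\label{prop:ties}
For every $u$, we have $\E S_u=\Psi(u)$ and $\Var S_u\le\cE(u)$.
If moreover $0\le u\le1$ and $u=1$ on a set $B$, then for every $A\neq\emptyset$,
\begin{equation}\label{eq:ties}
\sum_{k\in B}\ \sum_{l:u_l=0}\tau^A_{kl}\le\sqrt{\Prob(a(A)\in B)\,\cE(u)}+\Psi(u).
\end{equation}
\end{prop}

\begin{proof}
We first show that, for all $u,v\in\R^\cK$,
\begin{equation}\label{eq:parts}
\E[v_{a(A)}S_u]=f(\cK)\,\E[v_{a(A)}u_{\sigma_1}]-\sum_{\{k,l\}}\tau^A_{kl}(u_k-u_l)(v_k-v_l).
\end{equation}
Use the second expression in \eqref{eq:score}.
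The term $j=1$ is the first term on the right.
For $j\ge2$, pair each ordering with the one obtained by exchanging $\sigma_{j-1}$ and $\sigma_j$.
Their contributions cancel unless the exchange modifies $a(A)$, that is, unless $\sigma_{j-1}=a(A)$ and $\sigma_j\in A$.
What remains is the sum of $\tau^A_{kl}v_k(u_l-u_k)$ over ordered pairs, and \eqref{eq:parts} follows from the symmetry of $\tau^A$.

Proposition~\ref{prop:heights}(i) gives $f(\cK)\Prob(\sigma_1=k)=\psi_k$ and $f(\cK)\tau^\cK_{kl}=\psi_{kl}$.
Taking $v=1$ in \eqref{eq:parts} yields $\E S_u=f(\cK)\E u_{\sigma_1}=\Psi(u)$.
Next, expand one factor of $S_u^2$ by the first expression in \eqref{eq:score}, and apply \eqref{eq:parts} with $v=u$ and $A=\cK_i$ for each $i$.
We get
$$
\E S_u^2=\cE(u)+f(\cK)\,\E[u_{\sigma_1}S_u].
$$
By \eqref{eq:parts} with $A=\cK$, then by \eqref{eq:recL} and Proposition~\ref{prop:heights}(iii), the last term is
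\begin{align*}
f(\cK)\sum_k\psi_ku_k^2-\sum_{\{k,l\}}\psi_{kl}(u_k-u_l)^2
&\le\sum_{k,l}\psi_k\psi_lu_k^2-\sum_{\{k,l\}}\psi_k\psi_l(u_k-u_l)^2\\
&=\Psi(u)^2 .
\end{align*}
Hence $\Var S_u\le\cE(u)$.

For \eqref{eq:ties}, let $v$ be the indicator of $B$.
Each product $(u_k-u_l)(v_k-v_l)$ is nonnegative, and it equals $1$ if $k\in B$ and $u_l=0$.
By \eqref{eq:parts} and $\E S_u\ge0$, the left-hand side of \eqref{eq:ties} is at most
$\Psi(u)-\E[v_{a(A)}(S_u-\E S_u)]$.
The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\subsection{Toy example}

Take two servers and one class, of rate $\lambda<2$, assigned to both.
The lowest height is exponential with rate $2-\lambda$, so that $L=\lambda/(2-\lambda)$, as expected for an M/M/1 queue.
Both orderings have probability $1/2$ and $c_{12}=\lambda/2$.
For $u=(1,0)$, the variable $S_u$ is uniform on $\{1-\lambda,1\}$.
Its mean is $\psi_1=1-\lambda/2$, and its variance $\lambda^2/4$ approaches the bound $\cE(u)=\lambda/2$ as the load tends to $1$.

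\section{Lower bound}\label{sec:lower}

A \emph{scale} is an element of $\{1,4,16,\ldots\}$.
In this section, $\ell$, $m$ and $m'$ always denote scales.
We write $\avg{g}=\frac1K\sum_xg(x)$ for the average of a function over the ring, and $B(x,r)=\{k:|k-x|<r\}$.
Our bounds depend on the pool only through
$$
\eta(\ell)=\eps\ell+\frac{\E[\sqrt D\min(D,\ell)]}{\sqrt\ell}+\sqrt{\eps\,\E[D\min(D,\ell)]}.
$$

\subsection{Cost of lifting an arc}

A \emph{bump} at position $x$ and scale $m$ is a vector $u\in[0,1]^\cK$ equal to $1$ on $B(x,m)$ and to $0$ outside $B(x,2m-1)$.
Let $\Capa(x,m)$ be the minimum of $\cE(u)$ over these bumps.
Each of them satisfies $\Psi(u)\le q(x,m)$, where
\begin{equation}\label{eq:q}
q(x,m)=\sum_{k\in B(x,2m)}\psi_k,\qquad\avg{q(\cdot,m)}\le4\eps m
\end{equation}
by \eqref{eq:recL}.

\begin{prop}\label{prop:cap}
For each scale $\ell\le K/8$, we have $\avg{\sqrt{\Capa(\cdot,\ell)}}\lesssim\eta(\ell)$.
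\end{prop}

\begin{proof}
For $m\le\ell$, let
$$
b_m(k)=\sum_{l:|k-l|\ge3m-2}c_{kl},\qquad
\kappa(z)=\sum_{m\le\ell}m\sum_{k\in B(z,12m)}b_m(k).
$$
Let $N(z)$ be the largest average of $\kappa^{1/4}$ over a ball centered at $z$.
The Hardy--Littlewood maximal inequality in $L^2$ \cite[Chapter I]{S93}, whose constant depends only on the doubling constant of the ring and hence not on $K$, reads
\begin{equation}\label{eq:HL}
\avg{N^2}\lesssim\avg{\sqrt\kappa}.
\end{equation}

\emph{Step 1: ties control bumps.}
We claim that
\begin{equation}\label{eq:step1}
\sqrt{m\Capa(x,m)}\lesssim N(z)^2\qquad\text{whenever }m\le\ell\text{ and }|x-z|\le12m .
\end{equation}
Let $\nu=\frac1m\sum_{s\in B(x,2m)}\kappa(s)^{1/4}$.
Since $B(x,2m)\subset B(z,14m)$, we have $\nu\le28N(z)$.
Call $s\in B(x,2m)$ \emph{good} if $\kappa(s)\le16\nu^4$.
At most $m/2$ points of $B(x,2m)$ are not good.
Hence each of the two sets
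$$
\{x-2m+1,\ldots,x-m\},\qquad\{x+m-1,\ldots,x+2m-2\}
$$
contains at least $m/2$ good points.
Define a bump $u$ through its increments $\nabla_s=u_{s+1}-u_s$.
It rises from $0$ to $1$ by equal steps at the good points of the first set, and returns to $0$ by equal steps at those of the second.
Then $\sum_s\nabla_s^2\le4/m$.

Consider a pair $\{k,k+r\}$ at distance $r<3m-2$.
There is a unique scale $m'<m$ such that $3m'-2\le r<12m'-2$, and
$$
(u_{k+r}-u_k)^2\le12m'\sum_{s=k}^{k+r-1}\nabla_s^2 .
$$
For each $s$ in this sum, $k\in B(s,12m')$.
The contribution of all such pairs to $\cE(u)$ is therefore at most $12\sum_s\kappa(s)\nabla_s^2\lesssim\nu^4/m$.

A pair at distance at least $3m-2$ contributes only if it meets $B(x,2m)$.
For any good point $s$, these pairs contribute at most
$$
\sum_{k\in B(x,2m)}b_m(k)\le\frac{\kappa(s)}m\le\frac{16\nu^4}m .
$$
Thus $m\Capa(x,m)\lesssim\nu^4$, which proves \eqref{eq:step1}.

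\emph{Step 2: bumps control ties.}
Let $\cI(x,m)$ be the set of classes $i$ such that $d_i\ge m$ and $\cK_i$ meets $B(x,m)$.
Only these classes contribute to $b_m(k)$ for $k\in B(x,m)$.
If $k\in B(x,m)$ and $|k-l|\ge3m-2$, then $l\notin B(x,2m-1)$.
We apply \eqref{eq:ties} to an optimal bump, with $B=B(x,m)$ and $A=\cK_i$, and sum over these classes with weights $\lambda_i$:
\begin{equation}\label{eq:step2}
\sum_{k\in B(x,m)}b_m(k)\le G(x,m)\sqrt{\Capa(x,m)}+W(x,m)\,q(x,m),
\end{equation}
where
$$
G(x,m)=\sum_{i\in\cI(x,m)}\lambda_i\sqrt{\Prob(a(\cK_i)\in B(x,m))},\qquad
W(x,m)=\sum_{i\in\cI(x,m)}\lambda_i .
$$
A class $i$ with $d_i\ge m$ belongs to $\cI(x,m)$ for at most $d_i+2m\le3d_i$ positions $x$.
Moreover, $\sum_x\Prob(a(\cK_i)\in B(x,m))\le2m$.
Using the Cauchy--Schwarz inequality for $G$, and $\Lambda\le K$, we obtain
\begin{equation}\label{eq:GW}
\avg{G(\cdot,m)}\le\sqrt{6m}\;\E[\sqrt D;D\ge m],\qquad
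\avg{W(\cdot,m)}\le3\,\E[D;D\ge m].
\end{equation}

\emph{Step 3: combining the two bounds.}
The balls $B(z+jm,m)$ with $|j|\le12$ cover $B(z,12m)$.
Inserting \eqref{eq:step2} and then \eqref{eq:step1} in the definition of $\kappa$ gives
$$
\kappa(z)\lesssim N(z)^2\,\Gamma(z)+\sum_{m\le\ell}\sum_{|j|\le12}m\,W(z+jm,m)\,q(z+jm,m),
$$
where $\Gamma(z)=\sum_{m\le\ell}\sum_{|j|\le12}\sqrt m\,G(z+jm,m)$.
Take square roots term by term, average over $z$, and apply the Cauchy--Schwarz inequality.
With \eqref{eq:HL}, this yields
$$
\avg{\sqrt\kappa}\lesssim\sqrt{\avg{\sqrt\kappa}\avg{\Gamma}}+\Omega,\qquad
\Omega=\sum_{m\le\ell}\sqrt{m\avg{W(\cdot,m)}\avg{q(\cdot,m)}} .
$$
As $\kappa$ is finite, it follows that $\avg{\sqrt\kappa}\lesssim\avg\Gamma+\Omega$.
Now use \eqref{eq:q}, \eqref{eq:GW} and the inequality $m\,\E[D;D\ge m]\le\E[D\min(D,\ell)]$.
Summing geometric series in $m$, we get
\begin{align*}
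\avg\Gamma&\lesssim\sum_{m\le\ell}m\,\E[\sqrt D;D\ge m]\lesssim\E[\sqrt D\min(D,\ell)],\\
\Omega&\lesssim\sum_{m\le\ell}\sqrt{\eps m\,\E[D\min(D,\ell)]}\lesssim\sqrt{\eps\ell\,\E[D\min(D,\ell)]}.
\end{align*}
Hence $\avg{\sqrt\kappa}\lesssim\sqrt\ell\,\eta(\ell)$.
The result follows from \eqref{eq:HL} and from \eqref{eq:step1} with $m=\ell$ and $z=x$.
\end{proof}

\subsection{Mean response time}

We now show that each scale $\ell$ above the span of most jobs adds a term of order $1/\eta(\ell)$ to the lower bound.

\begin{theo}\label{theo:general}
Consider any pool of unit-rate servers on a ring, with load $\rho\ge7/8$.
If $\ell_0$ is a scale such that $\Prob(D>\ell_0)\le1/8$, then
$$
T\gtrsim\sum_{\ell\ge\ell_0}\frac1{\eta(\ell)},
$$
where the sum runs over scales.
\end{theo}

\begin{proof}
Fix a scale $\ell\le K/8$, a position $x$ and a number $t>0$.
Let $u$ be an optimal bump at position $x$ and scale $\ell$, and let
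$$
U(y)=y_{B(x,\ell)}-y_{B(x+3\ell,\ell)} .
$$
The bump equals $1$ on the first ball and $0$ on the second, so that $U(y+2tu)=U(y)+2t$.

If $y$ has distinct coordinates, the derivative of $s\mapsto p(y+su)$ is $-(S_up)(y+su)$ except at finitely many $s$.
Since $u\ge0$, these translations map $\R_+^\cK$ into itself for $s\ge0$.
Therefore
$$
\int_{\R_+^\cK}|p(y+2tu)-p(y)|\,dy\le2t\,\E|S_u|,
$$
and
$$
\Prob(U(Y)\ge t)\ge\int_{\R_+^\cK}1_{\{U(y)\ge-t\}}\,p(y+2tu)\,dy\ge\Prob(U(Y)\ge-t)-2t\,\E|S_u| .
$$
Thus $\Prob(|U(Y)|<t)\le2t\,\E|S_u|$.
By Proposition~\ref{prop:ties}, it follows that
\begin{equation}\label{eq:rough}
\E|U(Y)|\ge t-2t^2\big(\sqrt{\Capa(x,\ell)}+q(x,\ell)\big).
\end{equation}

Let $\Delta_\ell(x)=\E[Y_{B(x,\ell)}-Y_{B(x,4\ell)}]\ge0$.
The two balls that define $U$ lie in both $B(x,4\ell)$ and $B(x+3\ell,4\ell)$.
Hence $\Delta_\ell(x)+\Delta_\ell(x+3\ell)\ge\E|U(Y)|$.
The right-hand side of \eqref{eq:rough} is at most $t$, so it is also a lower bound on $\min(t,\Delta_\ell(x))+\min(t,\Delta_\ell(x+3\ell))$.
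Averaging over $x$, with Proposition~\ref{prop:cap} and \eqref{eq:q}, gives an absolute constant $C$ such that
\begin{equation}\label{eq:trunc}
\avg{\min(t,\Delta_\ell)}\ge\frac t2-Ct^2\eta(\ell).
\end{equation}

It remains to pass from positions to jobs.
By stability and the max-flow min-cut theorem, each rate $\lambda_i$ can be divided among the servers of $\cK_i$ so that no server receives a total of more than $1$.
Let $w(k)\in[0,1]$ be the rate that server $k$ receives from classes with $d_i\le\ell_0$.
Then $\avg w=\rho\,\Prob(D\le\ell_0)\ge3/4$.
For such a class and any $k\in\cK_i$, we have $\cK_i\subset B(k,\ell_0)$.
By Proposition~\ref{prop:heights}(ii) and telescoping,
$$
T\ge\frac LK\ge\frac1K\sum_kw(k)\,\E Y_{B(k,\ell_0)}\ge\sum_{\ell_0\le\ell\le K/8}\avg{w\Delta_\ell}.
$$
Taking $t=1/(8C\eta(\ell))$ in \eqref{eq:trunc}, we find
$$
\avg{w\Delta_\ell}\ge\avg{\min(t,\Delta_\ell)}-t\avg{1-w}\ge\frac t4-Ct^2\eta(\ell)=\frac1{64C\eta(\ell)} .
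$$
This accounts for the scales up to $K/8$.
For the others, $\eta(\ell)\ge\eps\ell$ and Proposition~\ref{prop:heights}(ii) give $\sum_{\ell>K/8}1/\eta(\ell)\lesssim1/(\eps K)\le T$.
\end{proof}

\subsection{Moment constraints}\label{subsec:moments}

\begin{proof}[Proof of the lower bound in Theorem~\ref{theo:main}]
Class $i$ is served at rate at most $d_i$, so that $L_i\ge\Prob(x_i>0)\ge\lambda_i/d_i$.
Since $\Prob(D\le2^{1/\alpha}d)\ge1/2$, we have
$$
T\ge\E[1/D]\ge2^{-1-1/\alpha}/d .
$$
This settles the case $\alpha<1$ and the case $\eps\ge2^{-10}$.
Assume now that $\alpha\ge1$ and $\eps<2^{-10}$.
Then $\E D\le d$, and Theorem~\ref{theo:general} applies with the scale $\ell_0\in[8d,32d)$.

Let $\alpha=1$.
The number $n$ of scales in $[\ell_0,d/\eps]$ satisfies $n\gtrsim\log(1/\eps)$.
For every $s\ge1$,
\begin{equation}\label{eq:geom}
\sum_\ell\frac{\sqrt s\min(s,\ell)}{\sqrt\ell}=s\sum_\ell\sqrt{\min\Big(\frac s\ell,\frac\ell s\Big)}\lesssim s .
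\end{equation}
Hence the middle terms of the $\eta(\ell)$ sum to $O(d)$.
The other two terms are at most $\eps\ell$ and $\sqrt{\eps\ell d}$, which also sum to $O(d)$ over $\ell\le d/\eps$.
By the Cauchy--Schwarz inequality over these $n$ scales,
$$
T\gtrsim\frac{n^2}{\sum_{\ell_0\le\ell\le d/\eps}\eta(\ell)}\gtrsim\frac{\log^2(1/\eps)}d .
$$

Let $1<\alpha\le3/2$.
Use $\min(D,\ell)\le D^\theta\ell^{1-\theta}$, valid for $\theta\in[0,1]$, with $\theta=\alpha-1/2$ and $\theta=\alpha-1$:
$$
\eta(\ell)\le\eps\ell+d^\alpha\ell^{1-\alpha}+\sqrt{\eps\ell\cdot d^\alpha\ell^{1-\alpha}} .
$$
At the scale $\ell\in[8d\eps^{-1/\alpha},32d\eps^{-1/\alpha})$, which is at least $\ell_0$, this is $O(d\eps^{1-1/\alpha})$.
This single scale gives the result.

Finally, the constraint for $\alpha>3/2$ implies the constraint for $\alpha=3/2$.
\end{proof}

Two consequences are useful for design.

\paragraph{Fixed ranges}
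If all spans are at most $d$, the case $\alpha=3/2$ gives $T\gtrsim\eps^{-1/3}/d$ for $\rho\ge1/2$.
This applies to the homogeneous line and ring of \cite[Sections 5.3 and 5.4]{BCM17}, for every $K$.

\paragraph{Knowledge of the load}
Suppose that the distribution of $D$ has a finite mean and does not depend on the load.
Then $T/\log^2(1/\eps)\to\infty$ as $\eps\to0$, however the pools are chosen.
Indeed, by \eqref{eq:geom} and dominated convergence, the sum of $\eta(\ell)$ over the $\Theta(\log(1/\eps))$ scales in $[\eps^{-1/4},\eps^{-1/2}]$ tends to $0$, and we conclude as in the case $\alpha=1$.
Tuning the spans to the load is thus necessary to reach the optimal order.

\section{Optimal local assignments}\label{sec:upper}

\subsection{Reduction}\label{subsec:reduction}

We use two operations on line pools.

The first is \emph{thinning}: all arrival rates are multiplied by some $\theta\in(0,1]$.
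This preserves the distribution of $D$.
It does not increase $L$, because the form of $\pi$ shows that $\theta\,dL/d\theta$ is the variance of the total number of jobs.

The second replaces each server by $n$ consecutive servers and multiplies all arrival rates by $n$.
This preserves $\rho$ and $\pi$, multiplies all spans by $n$, and divides $T$ by $n$.

To prove the upper bound in Theorem~\ref{theo:main}, it is therefore enough to find, for each $\eps\in(0,1/2]$, a stable line pool such that
\begin{equation}\label{eq:goal}
\frac\Lambda K\ge1-\eps,\qquad\E D^\alpha\le2^\alpha,\qquad\frac LK\lesssim_\alpha F_\alpha(\eps).
\end{equation}
Thinning it to load $1-\eps$ gives a mean response time of at most $2L/K$, and we then take $n=\lfloor d/2\rfloor\ge d/4$.

\subsection{Nested structures}

Nested pools were introduced and solved in \cite{G17-2}.
We use a binary one, described by its slacks.
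Let $K=2^n$ and choose $g_0,\ldots,g_n>0$ with $g_0\le1$ and $g_j\le2g_{j-1}$.
Each server has a dedicated class of rate $1-g_0$.
For $1\le j\le n$, each of the $2^{n-j}$ dyadic intervals of length $2^j$ carries a class of rate $2g_{j-1}-g_j$.

\begin{prop}\label{prop:nested}
This pool is stable, its load is $1-g_n/2^n$, and
\begin{equation}\label{eq:nested}
\frac LK=\frac1{g_n}-1+\sum_{j=0}^{n-1}\frac1{2g_j}.
\end{equation}
For $\alpha\le3/2$, its parameters can be chosen so that \eqref{eq:goal} holds.
\end{prop}

\begin{proof}
By induction, a dyadic interval of length $2^j$ has slack $g_j$.
The slack of any set is the sum of the slacks of its maximal dyadic intervals.
This gives stability and the load.

Let $Z_j$ and $L_{(j)}$ be the values of $Z$ and $L$ for a dyadic interval of length $2^j$.
Removing a server deletes the top class and separates the two halves.
Thus \eqref{eq:rec} gives $g_0Z_0=1$ and $g_jZ_j=2g_{j-1}Z_{j-1}^2$.
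If all rates are multiplied by $\theta$, the derivatives at $\theta=1$ of $\log Z_j$ and $\log g_j$ are $L_{(j)}$ and $1-2^j/g_j$.
Hence
$$
L_{(0)}=\frac1{g_0}-1,\qquad L_{(j)}=2L_{(j-1)}+\frac{2^j}{g_j}-\frac{2^{j-1}}{g_{j-1}},
$$
from which \eqref{eq:nested} follows.

When the load is at least $1/2$,
\begin{equation}\label{eq:budget}
\E D^\alpha\le1+2\sum_{j=1}^n2g_{j-1}2^{j(\alpha-1)}=1+2^{\alpha+1}\sum_{j=0}^{n-1}g_j2^{j(\alpha-1)}.
\end{equation}
For some $\gamma\in(0,1]$, we choose
$$
\begin{array}{lll}
g_j=\gamma\,2^{j(1-\alpha)/2},&n=\lceil2\log_2(1/\eps)\rceil,&\text{if }\alpha<1,\\[3pt]
g_j=\gamma/n,&n=\lceil\log_2(1/\eps)\rceil,&\text{if }\alpha=1,\\[3pt]
g_j=\gamma\,2^{-(\alpha-1)(n+j)/2},&n=\lceil\alpha^{-1}\log_2(1/\eps)\rceil,&\text{if }1<\alpha\le3/2 .
\end{array}
$$
In each case, the sequence is admissible, $g_n/2^n\le\eps$, and the last sum in \eqref{eq:budget} is $\lesssim_\alpha\gamma$.
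We can thus fix $\gamma$, depending only on $\alpha$, so that $\E D^\alpha\le2^\alpha$.
By \eqref{eq:nested}, $L/K$ is then at most a constant depending on $\alpha$ times $1$, $n^2$ and $2^{(\alpha-1)n}$, respectively.
This gives \eqref{eq:goal}.
\end{proof}

For $\alpha=1$, all but a fraction $O(1/n)$ of the jobs of this pool use a single server.
The rest of the budget is divided equally among the $n$ levels, and each level adds a term of order $n$ to the mean response time.

\subsection{Fixed ranges}\label{subsec:pairs}

The remaining case of Theorem~\ref{theo:main} is covered by the homogeneous line of \cite{BCM17} with ranges of length $2$.

\begin{prop}\label{prop:pairs}
Let $\delta=\eps/2$ with $\eps\in(0,1/2]$, and give rate $1-\delta$ to each class $\{k,k+1\}$, $1\le k<K$.
For infinitely many $K$, this pool satisfies \eqref{eq:goal} for all $\alpha\ge3/2$.
\end{prop}

\begin{proof}
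We have $D=2$, and the load exceeds $1-\eps$ for large $K$.
An interval of length $n\ge1$ has slack $(1-\delta)(1+\beta n)$, where $\beta=\delta/(1-\delta)\le1/3$, so the pool is stable.
Write the value of $Z$ for this interval as $(1-\delta)^{-n}z_n$.
By \eqref{eq:rec},
$$
z_0=1,\qquad(1+\beta n)z_n=\sum_{k=1}^nz_{k-1}z_{n-k}.
$$
For $\delta=0$, the pool is still stable and $z_n$ is the Catalan number $\mathrm{Cat}_n\le4^n$.
The function $H(y)-\delta\sum_ky_k$ is $1-\delta$ times the energy of that pool.
Hence $\E\exp(\delta\sum_kY_k)=\mathrm{Cat}_K/z_K$.
Since $H\ge0$, Proposition~\ref{prop:heights}(ii) gives $L\le\E\sum_kY_k$, and Jensen's inequality yields
\begin{equation}\label{eq:jensen}
\delta L\le\log(4^K/z_K).
\end{equation}

Within its disk of convergence, the series $A(x)=\sum_{n\ge0}z_nx^{n+1}$ satisfies $A+\beta(xA'-A)=x+A^2$.
Let $s=\beta^{1/3}$ and $\tilde A=A-(1-\beta)/2$.
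For real $x\ge1/4+s^2$ in this disk,
$$
\beta x\tilde A'=\tilde A^2+x-\frac{(1-\beta)^2}4\ge\tilde A^2+s^2 .
$$
The derivative of $\arctan(\tilde A/s)$ with respect to $\log x$ is then at least $s/\beta=s^{-2}$.
As the arctangent varies by less than $\pi$, the radius of convergence is at most
$$
\Big(\frac14+s^2\Big)e^{\pi s^2}<\frac14e^{8s^2}.
$$
Thus $z_K\ge4^Ke^{-8s^2K}$ for infinitely many $K$.
For these, \eqref{eq:jensen} gives $L/K\le8\beta^{2/3}/\delta\lesssim\eps^{-1/3}$.
\end{proof}

Together with Proposition~\ref{prop:nested}, this completes the proof of Theorem~\ref{theo:main}.

\subsection{Harmonic ranges}

The order $\log^2(1/\eps)$ can also be reached without a hierarchy, by drawing a length and then a uniformly random range of that length.
For $g\in(0,1]$, the \emph{harmonic pool} is the line pool in which each single server carries a class of rate $1-g$, and each interval of length $s\ge2$ carries a class of rate
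$$
\frac g{s(s-1)} .
$$
These weights are those of the ideal soliton distribution of coding theory \cite{L02}.
Let $h_n=\sum_{j=1}^n1/j$, with $h_0=0$.

\begin{theo}\label{theo:harmonic}
The harmonic pool is stable, its load is $1-gh_K/K$, and
$$
\psi=(K+1)\Big(\frac g2\Big)^K,\qquad
h_K-1\le\frac{\pi^2}6\cdot\frac{g(L+K)}{K+1}\le h_K .
$$
Consequently, for each fixed $d>1$,
$$
T_1^*(1-\eps,d)\le\Big(\frac6{\pi^2}+o(1)\Big)\frac{\log^2(1/\eps)}{d-1}\qquad\text{as }\eps\to0 .
$$
\end{theo}

\begin{proof}
Extending an interval from length $n-1$ to length $n$ adds one class of each length up to $n$, with total rate $1-g/n$.
An interval of length $n$ thus has slack $gh_n$, which gives stability and the load.
Recursion \eqref{eq:rec} becomes $gh_nZ_n=\sum_{k=1}^nZ_{k-1}Z_{n-k}$, with $Z_0=1$.
Its solution is $Z_n=(2/g)^n/(n+1)$, because
$$
\sum_{k=1}^n\frac1{k(n+1-k)}=\frac{2h_n}{n+1}.
$$

In the pool with $n$ servers, it follows that
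\begin{equation}\label{eq:beta}
\psi_k=\frac g2\cdot\frac{n+1}{k(n+1-k)} .
\end{equation}
Write its mean number of jobs as $(n+1)v_n/g-n$, with $v_0=0$.
Equation \eqref{eq:recL} can be written $\sum_k\psi_k(L+1-L_{|-k})=n$, where
$$
g(L+1-L_{|-k})=k(v_n-v_{k-1})+(n+1-k)(v_n-v_{n-k}).
$$
Using \eqref{eq:beta} and the symmetry $k\leftrightarrow n+1-k$, we get
$$
(Qv)_n=\frac n{n+1}\quad\text{for }n\ge1,\qquad\text{where }(Qv)_n=\sum_{j=1}^n\frac{v_n-v_{n-j}}j .
$$
By induction on $n$, two sequences with $v_0=v'_0$ and $Qv\le Qv'$ satisfy $v\le v'$.

Now $(Qh)_n$ is the sum of $1/(ij)$ over $1\le i,j\le n$ with $i+j>n$.
Going from $n-1$ to $n$ adds terms of total $2h_{n-1}/n+1/n^2$ and removes terms of total $2h_{n-1}/n$.
Hence $(Qh)_n=\sum_{j\le n}j^{-2}$.
With $\zeta=\pi^2/6\in(3/2,2)$, comparison with an integral gives
$$
\frac1{n+1}\le\zeta-(Qh)_n\le\frac1{(n+1)^2}+\frac1{n+1}\le\frac\zeta{n+1}.
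$$
The sequence $r_n=n/(n+1)$ satisfies $(Qr)_n=h_n/(n+1)\ge1/(n+1)$.
Therefore $Q(h-r)\le\zeta Qv\le Qh$, and $h_K-1\le\zeta v_K\le h_K$.

For the last claim, take $K=\lceil(d-1)/\eps\rceil$ and $g=(d-1)/h_K$.
When $\eps$ is small, $g\le1$ and $K/h_K\ge d-1$.
The total arrival rate is $\Lambda=K-(d-1)\ge(1-\eps)K$, and
$$
\Lambda\,\E[D-1]=g\sum_{s=2}^K\frac{K-s+1}s\le(d-1)\Big(K-\frac K{h_K}\Big)\le(d-1)\Lambda .
$$
Thus $\E D\le d$.
After thinning to load $1-\eps$, we obtain
$$
T\le\frac{(K+1)h_K^2}{\zeta(d-1)(1-\eps)K},
$$
and $h_K\sim\log(1/\eps)$.
\end{proof}

Up to normalization, \eqref{eq:beta} is the splitting rule of the critical beta-splitting tree of Aldous \cite{A96}.
The operator $Q$, the comparison method and the constant $6/\pi^2$ appear in the analysis of the height of that tree by Aldous and Pittel \cite{AP23}.
Our contribution here is the resource pool whose recursion produces this rule.

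\section{Conclusion}\label{sec:conclusion}

We have found the order of the best mean response time that balanced fairness can offer with identical servers on a line or a ring, under a constraint on any positive moment of the span.
When the mean span is constrained, the optimal order is reached by spreading the budget evenly over logarithmically many lengths.
This replaces the polynomial growth of fixed ranges by a squared logarithm, and no assignment graph has a better order.
When a moment of order at least $3/2$ is constrained, long ranges gain at most a constant factor.

Our bounds match in order only.
We do not know whether the constant $6/\pi^2$ of Theorem~\ref{theo:harmonic} is optimal, and we have not located the load above which variable ranges overtake fixed ones.
The lower bound also relies on the form of the stationary distribution under balanced fairness.
It would be interesting to know how much another scheduling policy can gain under the same constraint.

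\begin{thebibliography}{99}

\bibitem{A96}
D.~Aldous.
Probability distributions on cladograms.
In \emph{Random Discrete Structures}, Springer, 1996.

\bibitem{AP23}
D.~Aldous and B.~Pittel.
The critical beta-splitting random tree: heights and related results.
arXiv:2302.05066, 2023.

\bibitem{BC17}
T.~Bonald and C.~Comte.
Balanced fair resource sharing in computer clusters.
\emph{Performance Evaluation}, 116, 2017.

\bibitem{BCM17}
T.~Bonald, C.~Comte, and F.~Mathieu.
Performance of balanced fairness in resource pools: a recursive approach.
\emph{Proc. ACM Meas. Anal. Comput. Syst.}, 1(2), 2017. arXiv:1711.02880.

\bibitem{BP03}
T.~Bonald and A.~Prouti\`ere.
Insensitive bandwidth sharing in data networks.
\emph{Queueing Systems}, 44, 2003.

\bibitem{BLL75}
H.~J. Brascamp, E.~H. Lieb, and J.~L. Lebowitz.
The statistical mechanics of anharmonic lattices.
\emph{Bull. Inst. Internat. Statist.}, 46, 1975.

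\bibitem{CBL20}
E.~Cardinaels, S.~Borst, and J.~S.~H. van Leeuwaarden.
Heavy-traffic universality of redundancy systems with assignment constraints.
arXiv:2005.14566, 2020.

\bibitem{CBL21}
E.~Cardinaels, S.~Borst, and J.~S.~H. van Leeuwaarden.
Power-of-two sampling in redundancy systems: the impact of assignment constraints.
arXiv:2111.05777, 2021.

\bibitem{CDL24}
L.~Coquille, P.~Dario, and A.~Le~Ny.
Quantitative delocalisation for the Gaussian and $q$-SOS long-range chains.
arXiv:2412.15782, 2024.

\bibitem{G17-2}
K.~Gardner, M.~Harchol-Balter, E.~Hyyti\"a, and R.~Righter.
Scheduling for efficiency and fairness in systems with redundancy.
\emph{Performance Evaluation}, 116, 2017.

\bibitem{G17-1}
K.~Gardner, M.~Harchol-Balter, A.~Scheller-Wolf, M.~Velednitsky, and S.~Zbarsky.
Redundancy-$d$: the power of $d$ choices for redundancy.
\emph{Operations Research}, 65(4), 2017.

\bibitem{G16}
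K.~Gardner, S.~Zbarsky, S.~Doroudi, M.~Harchol-Balter, E.~Hyyti\"a, and A.~Scheller-Wolf.
Queueing with redundant requests: exact analysis.
\emph{Queueing Systems}, 83, 2016.

\bibitem{HV04}
O.~Hryniv and Y.~Velenik.
Universality of critical behaviour in a class of recurrent random walks.
\emph{Probability Theory and Related Fields}, 130, 2004.

\bibitem{KR80}
S.~Karlin and Y.~Rinott.
Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions.
\emph{Journal of Multivariate Analysis}, 10, 1980.

\bibitem{L83}
L.~Lov\'asz.
Submodular functions and convexity.
In \emph{Mathematical Programming: The State of the Art}, Springer, 1983.

\bibitem{L02}
M.~Luby.
LT codes.
In \emph{Proc. IEEE FOCS}, 2002.

\bibitem{MW66}
N.~D. Mermin and H.~Wagner.
Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models.
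\emph{Physical Review Letters}, 17, 1966.

\bibitem{S93}
E.~M. Stein.
\emph{Harmonic Analysis}.
Princeton University Press, 1993.

\bibitem{TX17}
J.~N. Tsitsiklis and K.~Xu.
Flexible queueing architectures.
\emph{Operations Research}, 65(5), 2017.

\end{thebibliography}

\end{document}
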